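# Repairing Causal Graphical Models Without a Consistent Extension: Approximation and Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partially directed graph learned from data may have no consistent DAG extension, in which case extension algorithms only report failure. We study how far such a graph is from having a causal explanation. First, we give a polynomial-time $O(\log^2 n)$-approximation for the cheapest set of variables whose removal restores extendability. More precisely, the best achievable ratio is, up to a constant factor, the sum of those for Directed Feedback Vertex Set and Chordal Vertex Deletion. Second, we prove that every partially directed graph either has $k$ disjoint non-extendable induced subgraphs or becomes extendable after removing $f(k)$ variables. This is a common generalization of the theorem of Reed, Robertson, Seymour and Thomas on directed cycles and that of Kim and Kwon on holes. Third, we show that the structural Hamming distance to the nearest extendable graph is NP-hard to approximate within $n^{1-\varepsilon}$, and that this exponent is tight.

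## 1 INTRODUCTION

Constraint-based causal discovery summarizes independence tests in a partially directed graph. A causal explanation is then obtained by orienting the undirected edges without creating a directed cycle or a new v-structure [Verma and Pearl, 1992, Meek, 1995]. Dor and Tarsi [1992] found such a *consistent extension* in time $O(n^4)$. Wienöbst et al. [2021] reduced this to $O(n^3)$ and proved a matching conditional lower bound for combinatorial algorithms. Luttermann et al. [2023] developed practical variants.

These methods stop when no extension exists, and one wrong test can cause this. The available remedies either modify the orientation phase without a guarantee of near-optimality [Ramsey et al., 2006, Colombo and Maathuis, 2014], or resolve conflicts exactly in exponential time [Hyttinen et al., 2014]. We ask two quantitative questions. How much of the graph must be given up for the rest to have an explanation? If much must be given up, are there many separate reasons for it?

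Wienöbst et al. [2021] view extendability as lying between chordality and acyclicity. At these two extremes, both questions are answered by substantial theorems (Facts 2.4 and 2.5). Those theorems do not apply directly in between. The skeleton of an extendable graph may have many holes, and the non-extendable graph $a\to b-\dots-c\leftarrow d$ has no cycle at all. Moreover, a forced orientation may depend on distant vertices that a repair could remove. We prove the following.

- Approximation ratios $\alpha$ for Directed Feedback Vertex Set and $\beta$ for Chordal Vertex Deletion yield the ratio $\alpha+\beta+128$ for restoring extendability by removing variables (Theorem 5.1). Both problems are special cases, so this is optimal up to a constant factor.
- Obstructions to extendability have the Erdős–Pósa property (Theorem 6.1).
- For repairs that edit edges, the approximation threshold is $n^{1\pm o(1)}$ unless P = NP (Theorem 3.2 and Corollary 5.4).

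We know of no earlier approximation guarantee or packing theorem for these problems.

Table 1: Approximability of the repair problems. Here $\Delta$ is the maximum degree.

| *Repair* | *Upper Bound* | *Lower Bound* | *Source* |
|---|---|---|---|
| Remove variables | $\alpha+\beta+128=O(\log^2 n)$ | as hard as both special cases | Thm. 5.1, Obs. 3.1 |
| Edit edges | $O(\Delta\log^2 n)$ | $n^{1-\varepsilon}$ | Cor. 5.4, Thm. 3.2 |

After the definitions in Sec. 2, we prove the lower bounds in Sec. 3. Sec. 4 splits extendability into a chordality condition, an acyclicity condition, and the absence of certain conflicts. Sec. 5 removes the conflicts at constant-factor cost, and Sec. 6 shows how to pack them.

## 2 PRELIMINARIES

A *partially directed graph* $G=(V,E,A)$ has $n$ vertices, undirected edges $E$ and arcs $A$, with at most one edge per pair. It is a PDAG if it has no directed cycle. Our positive results do not need this assumption. We write $u\sim v$ for adjacency and $N[v]$ for the closed neighborhood. A *hole* is an induced cycle of length at least four in the skeleton.

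Let $a\sim b\sim c$ with $a\neq c$ and $a\not\sim c$. The triple $(a,b,c)$ is a *v-structure* if $a\to b\leftarrow c$, and a *non-collider* otherwise. A linear order of $S\subseteq V$ is *valid* if all arcs of $G[S]$ point forward and no non-collider $(a,b,c)$ of $G[S]$ has $a,c<b$. The valid orders are exactly the topological orders of the consistent extensions of $G[S]$. Restrictions of valid orders are valid.

We call $S$ an *obstruction* if it has no valid order, that is, if $G[S]$ is not extendable. Directed cycles are obstructions. So are holes without a v-structure, as one sees from their last vertex. For $A=\emptyset$, extendability is chordality, and for $E=\emptyset$ it is acyclicity [Dor and Tarsi, 1992].

**Problem 2.1.** EXT-DELETION

*Instance:* A partially directed graph $G$ with nonnegative rational vertex costs.
*Result:* A cheapest set $X$ such that $G-X$ is extendable.

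Here $G-X$ is the induced subgraph. Thus $X$ is a set of variables at which the learned edges are distrusted, and no marginalization is involved. For unit costs we denote the optimum by $\tau(G)$.

**Problem 2.2.** EXT-EDITING

*Instance:* A partially directed graph $G$.
*Result:* An extendable graph on $V$ that differs from $G$ on the fewest vertex pairs.

Two vertex sets *touch* if they intersect or are joined by an edge.

**Fact 2.3** (Dirac [1961], Fulkerson and Gross [1965]). *Every chordal graph has the following properties.*

*(i) It has a vertex order in which the earlier neighbors of each vertex form a clique. In particular, it has a simplicial vertex.*

*(ii) If two connected sets do not touch, every inclusion-minimal set that avoids and separates them is a clique.*

*(iii) A walk in which vertices two steps apart are always distinct and nonadjacent is an induced path.*

*(iv) A vertex outside an induced path that is adjacent to both ends is adjacent to the whole path.*

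Items (iii) and (iv) hold because a shortest violation is a hole.

**Fact 2.4.** *In polynomial time, a cheapest set meeting all directed cycles of a digraph can be approximated within $O(\log n\log\log n)$ [Even et al., 1998]. A cheapest set meeting all holes of an undirected graph can be approximated within $O(\log^2 n)$ [Agrawal et al., 2020].*

**Fact 2.5.** *There are functions $f_{\rm dir}$ and $f_{\rm hole}$ with the following properties. In a digraph without $k$ disjoint directed cycles, at most $f_{\rm dir}(k)$ vertices suffice to meet all directed cycles [Reed et al., 1996]. In a graph without $k$ disjoint holes, at most $f_{\rm hole}(k)$ vertices suffice to meet all holes [Kim and Kwon, 2020].*

## 3 LOWER BOUNDS FOR REPAIRS

**Observation 3.1.** *A $\rho(n)$-approximation for* EXT-DELETION *gives a $\rho(n)$-approximation for Chordal Vertex Deletion and a $\rho(2n)$-approximation for Directed Feedback Vertex Set.*

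For the second statement, split each vertex of a loopless digraph into an arc $v_{\rm in}\to v_{\rm out}$, which removes antiparallel arcs. A recent preprint [OpenAI, 2026] proves that Directed Feedback Vertex Set is NP-hard to approximate within any constant. This hardness transfers to EXT-DELETION.

Editing is far harder. As in Bliznets et al. [2018], we first allow only certain pairs to change, and then make all other pairs expensive. The gadget is inspired by the polygraphs of Papadimitriou [1979].

**Theorem 3.2.** *For every $\varepsilon>0$, it is NP-hard to approximate* EXT-EDITING *on PDAGs within $n^{1-\varepsilon}$.*

*Proof.* Take a formula with three occurrences of variables in each clause. For an occurrence $i$, let $i^+$ be its cyclic successor in its clause. Two occurrences are *opposite* if they have the same variable and different signs.

Build a PDAG $G_0$ with a vertex $g$ and vertices $p_i,q_i,h_i,s_i$ for every $i$. Its undirected edges are $g-p_i$ and $p_i-h_i$. Its arcs are
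$$g\to s_i,\quad g\to h_i,\quad s_i\to p_i,\quad s_i\to h_i,\quad q_i\to h_i,\quad q_i\to s_{i^+},$$
and $p_j\to h_i$ for all opposite $i,j$. Call the $p_i$ and $q_i$ *light* and the other vertices *heavy*. We claim that the formula is satisfiable if and only if $G_0$ can be made extendable by editing pairs of light vertices.

Given a satisfying assignment, add for every false $i$ the arc $p_i\to q_i$ and the arcs $p_i\to p_j$ for all $j$ opposite to $i$. Order the vertices as follows:

1. the vertex $g$;
2. all $s_i$, all $q_i$ and the false $p_i$, in a topological order;
3. the true $h_i$, then the true $p_i$, then the false $h_i$.

The second group is acyclic, because each clause cycle $s_i\to p_i\to q_i\to s_{i^+}\to\cdots$ lacks a true $p_i$. All arcs point forward. Every non-collider whose middle vertex comes last would therefore involve an undirected edge. But:

- $g$ is adjacent to all other earlier neighbors of each $p_i$;
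- for true $i$, $h_i$ is adjacent to all other earlier neighbors of $p_i$;
- for false $i$, $p_i$ is adjacent to all other neighbors of $h_i$.

So the order is valid.

Conversely, take a valid order of an edited graph, and call $i$ true if $h_i<p_i$. Opposite occurrences cannot both be true, since then $h_i<p_i<h_j<p_j<h_i$. If $i$ is not true, then $p_i,q_i<h_i$, so $p_i\sim q_i$. Hence $(g,p_i,q_i)$ is a non-collider. As $g<s_i<p_i$, we get $p_i<q_i<s_{i^+}<p_{i^+}$. This cannot hold for all three occurrences of a clause, which proves the claim.

Let $G_0$ have $N$ vertices, and put $M=N^{\lceil 4/\varepsilon\rceil}$. Replace each heavy vertex by an undirected clique of $M$ twins. Adding a twin preserves extendability, since it can be placed directly after the original. So a satisfiable formula has a repair with at most $N^2$ edits.

A repair with fewer than $M/2$ edits leaves one twin of every heavy vertex untouched. These twins and the light vertices induce a graph as in the claim, so the formula is satisfiable. Since $n\le NM$, the gap $M/(2N^2)$ exceeds $n^{1-\varepsilon}$. □

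## 4 A GRAPHICAL CHARACTERIZATION OF EXTENDABLE GRAPHS

A *literal* is an ordered pair $\ell=(u,v)$ of adjacent vertices, and its *reverse* is $\bar\ell=(v,u)$. A set $W$ containing $u$ and $v$ *forces* $(u,v)$ if $u<v$ in every valid order of $W$. This holds vacuously if $W$ is an obstruction.

**Definition 4.1.** *A* seed *is a literal forced by a set of at most seven vertices, called a* certificate. *There is a* step $(a,b)\Rightarrow(z,c)$ *if $(a,b,c)$ and $(a,z,c)$ are non-colliders. The step is* straight *if $z=b$. A* chain *is a sequence $\ell_0\Rightarrow\dots\Rightarrow\ell_r$ with $r\ge0$. It is a* conflict *if $\ell_0$ and $\bar\ell_r$ are seeds.*

Steps combine the rules R1 and R4 of Meek [1995]. They form an implication graph as in 2-SAT [Aspvall et al., 1979].

**Lemma 4.2.** *If $(a,b)\Rightarrow(z,c)$, then $(c,z)\Rightarrow(b,a)$, and $a<b$ implies $z<c$ in every valid order containing these vertices. Hence the vertices of a conflict, together with certificates for $\ell_0$ and $\bar\ell_r$, form an obstruction.*

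*Proof.* The symmetry is immediate. If $a<b$, the first non-collider gives $a<b<c$. The second gives $z<a$ or $z<c$, so $z<c$. □

The *type* of a vertex $v$ is the set of pairs $\{a,b\}$ for which $(a,v,b)$ is a v-structure. An edge or literal is *plain* if its ends have the same type, and *cross* otherwise. Let $H(G)$ be the undirected graph formed by the plain edges, including the plain arcs.

**Lemma 4.3.** *(i) No v-structure contains a plain edge. Thus every hole of $H(G)$ is an obstruction, and every step of the undirected graph $H(G)$ is a step of $G$.*

*(ii) Some orientation of each cross edge is forced by at most four vertices.*

*Proof.* (i) If $(a,v,b)$ is a v-structure, then $\{a,b\}$ belongs to the type of $v$ but not to those of $a$ and $b$. For the consequences, note that vertices of equal type are adjacent in $H(G)$ exactly when they are adjacent in $G$.

(ii) An arc is forced by its ends. So let $u-v$ be undirected, with $\{a,b\}$ in the type of $v$ but not of $u$. If $u\not\sim a$, the non-collider $(a,v,u)$ forces $v<u$, and likewise if $u\not\sim b$. Otherwise $(a,u,b)$ is a non-collider. Then $u$ precedes $a$ or $b$, and hence $v$. □

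Call $G$ *locally consistent* if no seed has a seed as its reverse. For $U\subseteq V$, a *plain conflict in $U$* is a conflict that is a chain of $H(G)[U]$. Types and seeds here always refer to $G$, so certificates may leave $U$.

**Theorem 4.4.** *Let $G$ be locally consistent. Suppose that $H(G)[U]$ is chordal and there is no plain conflict in $U$. Then one can compute in polynomial time a digraph $D$ on $U$ such that, for every $S\subseteq U$,*
$$G[S]\text{ is extendable}\iff D[S]\text{ is acyclic}.$$

The same $D$ works for all $S$, even if $S$ omits the vertices from which an arc of $D$ was inferred. The proof builds an analogue of the chain components of Andersson et al. [1997] without assuming that an extension exists.

*Proof.* All vertices named below lie in $U$. Let $F$ consist of the seeds with both ends in $U$ and all literals reachable from them by chains of $H(G)[U]$.

The set $F$ is *consistent*: it never contains both $\ell$ and $\bar\ell$. For cross literals this is local consistency. For plain literals, reversing one of the two chains and appending it to the other would give a plain conflict. Further, $F$ contains all arcs of $G[U]$. It also contains exactly one orientation of each cross edge, and that orientation is forced by at most four vertices.

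Call a literal $(u,v)$ *strong* if one of the following holds.

- (S1) It is a cross literal of $F$.
- (S2) It is plain, and $(u,z)$ and $(z,v)$ are cross literals of $F$ for some $z$.
- (S3) It is plain, and there is $(a,b)\in F$ such that $a\notin N[v]$, $b$ has the type of $v$, and $b$ and $u$ are common neighbors of $a$ and $v$. We allow $b=u$.

Strong literals belong to $F$. In (S2), seven vertices force $(u,v)$. In (S3), we have $(a,b)\Rightarrow(u,v)$ by Lemma 4.3(i). This is a step of $H(G)[U]$ if $(a,b)$ is plain. Otherwise six vertices force $(u,v)$.

**Claim.** *Let $(u,v)\in F$, and let $vw$ be a plain edge with $w\ne u$.*

*(a) If $u\not\sim w$, then $(v,w)$ is strong.*

*(b) If $u\sim w$ and $(u,v)$ is strong, then $(u,w)$ or $(w,v)$ is strong.*

Part (a) is an instance of (S3). For (b), we distinguish why $(u,v)$ is strong.

In case (S1), the edge $uw$ is cross. Either $(u,w)\in F$, or $(w,u)\in F$ and $(w,v)$ satisfies (S2).

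In case (S2), if $w\sim z$, the orientation of the cross edge $wz$ makes $(u,w)$ or $(w,v)$ satisfy (S2). If $w\not\sim z$, then $(u,w)$ satisfies (S3) via $(z,v)$.

In case (S3), we have $w\ne a$. If $w\sim a$, then $(w,v)$ satisfies (S3) via $(a,b)$. If $w\not\sim a$ and $w\sim b$, then $(u,w)$ does. In the remaining case, $w\notin N[b]$, so $b\neq u$. The literal $(b,v)$ is strong. We must have $b\sim u$, since otherwise (a) would put $(v,u)$ in $F$. So $(u,w)$ satisfies (S3) via $(b,v)$. This proves the claim.

Call an edge *weak* if neither orientation is strong. Weak edges are plain. We obtain two properties.

- (P) If $(u,v)$ is strong and $vw$ is weak, then $(u,w)$ is a strong literal.
- (T) Strong literals form no directed triangle.

Property (P) is immediate from the claim. For (T), a triangle with a plain edge contradicts (b) and consistency. In a triangle of cross literals, any two make the reverse of the third a seed.

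Let $D$ consist of the strong literals and the arcs of $G[U]$.

Suppose $D[S]$ has a cycle, and take a shortest one. If it has no strong literal, it is a directed cycle of $G$. Otherwise all its literals are strong, since (P) would shortcut a strong literal followed by one that is not. A strong chord would shorten the cycle directly, and a weak chord would shorten it by (P). By consistency and (T), the cycle is therefore a hole. It has no v-structure, as no arc opposes a literal of $F$. In both cases $S$ is an obstruction.

Now let $S\neq\emptyset$ and let $D[S]$ be acyclic. By induction on $|S|$, it suffices to find a vertex that has no outgoing arc in $G[S]$ and is the middle of no non-collider of $G[S]$. Such a vertex can be placed last.

Call the components formed by the weak edges within $S$ *blocks*. By (P), the tail of a strong literal points strongly to the whole block of its head. Thus strong literals join different blocks, and a cycle among blocks would give a cycle of $D[S]$. Choose a block $B$ that no strong literal within $S$ leaves.

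The skeleton of $G[B]$ is chordal. If $u\to v$ is an arc in $B$, then (a) gives $N[v]\cap B\subseteq N[u]$. So following arcs within $B$ from a simplicial vertex of $G[B]$ leads to a simplicial vertex $v$ with no outgoing arc in $B$. All edges between $v$ and $S\setminus B$ are strong towards $v$. Hence $v$ has no outgoing arc in $S$.

Suppose $(u,v,w)$ is a non-collider in $S$. As $v$ is simplicial in $G[B]$, we may assume $u\notin B$, so $(u,v)$ is strong. By (a), the edge $vw$ is cross. Hence $w\notin B$ and $(w,v)$ is strong. By symmetry $uv$ is cross too. But then five vertices force $(v,w)$, contradicting consistency. □

Taking $U=V$ gives a criterion for arbitrary partially directed graphs. Wienöbst et al. [2021] gave one for maximally oriented PDAGs.

**Corollary 4.5.** *A partially directed graph is extendable if and only if it has no conflict, no directed cycle, and no hole without a v-structure.*

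## 5 REPAIRING PARTIALLY DIRECTED GRAPHS

**Theorem 5.1.** *Suppose that the weighted versions of Directed Feedback Vertex Set and Chordal Vertex Deletion have polynomial-time approximations with nondecreasing ratios $\alpha(n)$ and $\beta(n)$. Then* EXT-DELETION *has one with ratio $\alpha(n)+\beta(n)+128$. In particular, it can be approximated within $O(\log^2 n)$.*

The remaining task is to remove the plain conflicts. We first simplify chains. By Fact 2.3(iii), a chain of straight steps in a chordal graph is the sequence of edges of an induced path.

**Lemma 5.2.** *In a chordal graph, if there is a chain from $\ell$ to $\ell'$, then there is one with at most one step that is not straight.*

*Proof.* Let $\ell=(a,b)$. Let $C$ be the set of vertices other than $b$ that are reachable from $b$ after deleting $N[a]\setminus\{b\}$. We show by induction that every literal $(z,c)$ reached from $\ell$ in at least one step has $c\in C$ and is the last edge of an induced path $Q$ starting at $a$.

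After one step, take $Q=a,z,c$. Now let $(z,c)\Rightarrow(z',c')$. By Fact 2.3(iii), $Q$ followed by $c'$ is induced. So $c'\in C$, and $c$ is the only neighbor of $c'$ on $Q$. The first neighbor of $z'$ on $Q$ occurs no later than $z$. Follow $Q$ to that neighbor and append $z',c'$. This path is induced.

Apply this to $\ell'$ and write $Q=a,q_1,q_2,\dots$. If $q_1=b$, then $Q$ is a straight chain from $\ell$. Otherwise, since $q_2\in C$, there is an induced path $a,b,\dots,q_2$. Let $y,y',q_2$ be its last three vertices. By Fact 2.3(iv), $q_1\sim y$, so $(y,y')\Rightarrow(q_1,q_2)$. This step joins the two straight chains. □

Given vertex weights $x$, the *length* of a chain is the sum of $x_u+x_v$ over its literals $(u,v)$.

We cut long conflicts at a distance threshold, a standard technique for multicuts [Garg et al., 1996]. The difficulty is that distances belong to literals, while costs are paid at vertices. One vertex may occur at many different distances. We overcome this by cutting only chains that run against a fixed order.

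**Lemma 5.3.** *Let $H$ be chordal, let $\Sigma$ be a set of its literals, and let $x:V(H)\to[0,1)$. Suppose that every chain from a member of $\Sigma$ to the reverse of a member has length at least $50$. Then one can compute in polynomial time a set $Y$ of cost at most $2\sum_v \mathrm{cost}(v)x_v$ such that $H-Y$ has no such chain.*

*Proof.* Let $d(\ell)$ be the minimum length of a chain in $H$ from $\Sigma$ to $\ell$. Members of $\Sigma$ have $d<2$, and each step adds less than $2$. Reversing and concatenating chains gives
$$d(\ell)+d(\bar\ell)\ge 50\qquad\text{for every literal }\ell.\tag{1}$$

Fix an order $\sigma$ as in Fact 2.3(i). Call $(u,v)$ *upward* if $v$ precedes $u$. Since $\sigma$ is valid for $H$, Lemma 4.2 shows that a chain ending in an upward literal consists of upward literals.

Fix $t\le13$. An *ascent* is an induced path $q_0,\dots,q_k$ in which every $(q_i,q_{i+1})$ is upward and $d(q_0,q_1)\le t$. Its *weight* is $\sum_{i\ge3}x_{q_i}$. We use two properties.

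- (A1) Every literal of an ascent of weight $\omega$ has $d\le t+3+2\omega$.
- (A2) If $w$ precedes $q_k$ in $\sigma$, its neighbors on the ascent form a possibly empty suffix.

Property (A1) follows by summing along the path. For (A2), if $w\sim q_i$ with $i<k$, then $w$ and $q_{i+1}$ are earlier neighbors of $q_i$ and hence adjacent.

Let $h(v)$ be the minimum weight of an ascent with at least two edges that ends in $v$, or $\infty$ if there is none. Both $d$ and $h$ are computed by shortest paths on literals. For $\theta\in[0,1)$, put
$$Y_t=\{v: h(v)-x_v\le\theta<h(v)\}.$$
For uniform $\theta$, a vertex $v$ lies in $Y_t$ with probability at most $x_v$. Only $O(n)$ different sets arise, so we can choose $\theta$ with $\mathrm{cost}(Y_t)\le\sum_v\mathrm{cost}(v)x_v$.

**Claim.** *Every literal of an ascent $p_0,\dots,p_r$ that avoids $Y_t$ has $d\le t+9$.*

This is clear for the first two literals. We prove by induction on $i\geq 2$ that $h(p_i)\le\theta$ and, if $i<r$, that $d(p_i,p_{i+1})\le t+9$. For $i=2$, use $h(p_2)=0$ and (A1).

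Assume the statement for some $i<r$. Let $Q=q_0,\dots,q_k$ be an ascent to $p_i$ with $k\ge2$ and weight at most $\theta$. By (A2), the neighbors of $w=p_{i+1}$ on $Q$ are $q_j,\dots,q_k$ for some $j$.

If $j=0$, then $(q_{k-2},q_{k-1})\Rightarrow(w,p_i)$, so $d(w,p_i)\le t+7$. Together with $d(p_i,w)\le t+9$, this contradicts (1).

Hence $j\ge1$, and $q_0,\dots,q_j,w$ is an ascent with at least two edges and weight at most $\theta+x_w$. Since $w\notin Y_t$, we obtain $h(w)\le\theta$. If $p_{i+2}$ exists, it is not adjacent to $p_i$, so by (A2) it has no neighbor on $Q$. Then $q_0,\dots,q_j,w,p_{i+2}$ is an ascent of weight less than $3$. By (A1), $d(w,p_{i+2})\le t+9$. This proves the claim.

Put $Y=Y_2\cup Y_{13}$. Consider an upward literal reachable from $\Sigma$ in $H-Y$, and apply Lemma 5.2 in $H-Y$. By the claim, the first straight part of the chain ends with $d\le11$. The exceptional step gives $d\le13$, and the second straight part ends with $d\le22$.

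Finally, suppose $\ell_0\Rightarrow\dots\Rightarrow\ell_r$ is a chain in $H-Y$ with $\ell_0,\bar\ell_r\in\Sigma$. For each $i$, both $\ell_i$ and $\bar\ell_i$ are reachable from $\Sigma$ in $H-Y$. One of them is upward and so has $d\le22$. Take the last $i$ with $d(\ell_i)\le22$. If $i=r$, this contradicts (1). Otherwise $d(\ell_{i+1})\le24$ and $d(\bar\ell_{i+1})\le22$, which again contradicts (1). □

*Proof of Theorem 5.1.* Minimize $\sum_v\mathrm{cost}(v)x_v$ over $x\ge0$ subject to
$$x(W)+x(W')+\mathrm{length}(\pi)\ge64$$
for every conflict $\pi$ of $G$ and all certificates $W,W'$ of its two seeds. By Lemma 4.2, $64$ times the indicator vector of an optimal repair is feasible. So the value of this program is at most $64\cdot\mathrm{OPT}$. It can be solved in polynomial time, because a violated constraint is found by enumerating certificates and computing shortest paths.

We remove four sets in turn.

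1. Remove $X_1=\{v:x_v\ge1\}$. Let $G_1=G-X_1$, and from now on compute types and seeds in $G_1$. Its certificates weigh less than $7$, so its conflicts have length at least $50$. In particular, $G_1$ is locally consistent.
2. Remove a $\beta$-approximate set $X_2$ meeting all holes of $H(G_1)$.
3. Remove the set $Y$ given by Lemma 5.3 for $H(G_1)-X_2$, with $\Sigma$ its literals that are seeds of $G_1$.
4. Apply Theorem 4.4 to $G_1$ and the remaining set $U$. Remove an $\alpha$-approximate feedback vertex set $X_3$ of $D$.

By Theorem 4.4, what remains is extendable. Steps 1 and 3 together cost at most $2\sum_v\mathrm{cost}(v)x_v\le128\cdot\mathrm{OPT}$. The holes of $H(G_1)$ and the vertex sets of cycles of $D$ are obstructions of $G$, so an optimal repair meets them all. Hence $X_2$ and $X_3$ cost at most $\beta\cdot\mathrm{OPT}$ and $\alpha\cdot\mathrm{OPT}$. □

**Corollary 5.4.** EXT-EDITING *can be approximated within $O(\Delta\log^2 n)$ in polynomial time.*

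*Proof.* If $k$ edits suffice, then $\tau(G)\le k$, by removing one end of each edited pair. Apply Theorem 5.1 and delete all edges at the $O(k\log^2 n)$ vertices it returns. □

## 6 APPLICATION TO DISJOINT OBSTRUCTIONS

If $G$ has $k$ disjoint obstructions, then $\tau(G)\geq k$. We prove a converse that does not depend on $n$.

**Theorem 6.1.** *There is a function $f$ such that every partially directed graph $G$ has $k$ pairwise disjoint obstructions or satisfies $\tau(G)\le f(k)$.*

We will turn a fractional packing of conflicts into an integral one. A *rerouting* of an induced path is an induced path with the same first two and the same last two vertices, in the same order.

**Lemma 6.2.** *For every $k$ there is $\delta>0$ with the following property. Let $H$ be chordal, and let $(W,P,Q)$ be a random triple in which $P,Q$ are induced paths of $H$ and $W$ is a set of at most $22$ vertices, not necessarily in $H$. Assume that $W$ contains the first two and last two vertices of both paths, and that each vertex lies in $W\cup P\cup Q$ with probability at most $\delta$. Then there are $k$ triples in the support whose vertex sets become pairwise disjoint after rerouting their paths.*

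*Proof.* Paths with at most four vertices lie in $W$ and will not be rerouted. For $P=p_0,\dots,p_r$ with $r\ge4$, let $H_P$ arise from $H$ by deleting $N[p_0]\cup N[p_r]$ except for $p_1$ and $p_{r-1}$. Every induced $p_1$–$p_{r-1}$ path of $H_P$ extends to a rerouting of $P$.

A *bottleneck* of $P$ is an inclusion-minimal $p_1$–$p_{r-1}$ separator of $H_P$ with at most $30k$ vertices. It is a clique by Fact 2.3(ii). A vertex of $P$ is *critical* if it lies in a bottleneck of $P$. The *core* of a triple consists of $W$ and the critical vertices of its two paths.

*Step 1: It suffices to find $k$ triples with disjoint cores.* Reroute the triples one after another. The current triple must avoid the set $B$ consisting of all other cores and the rerouted paths of the earlier triples. By induction, $B$ is disjoint from the current core.

An induced path has at most two vertices in a clique. So $B$ has at most $(22+4+4)k$ vertices in any clique. If $B$ separated $p_1$ from $p_{r-1}$ in $H_P$, it would therefore contain a bottleneck, and hence a critical vertex of $P$. This is impossible, so $P$ can be rerouted. The same holds for $Q$.

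*Step 2: Critical vertices cannot form a large grid.* An *$N$-grid* consists of induced paths $P_1,\dots,P_N,Q_1,\dots,Q_N$ and, for all $i,j$, a vertex $v_{ij}$ with two properties:

- it lies on $P_i$ and on $Q_j$, and belongs to a bottleneck of each;
- these two bottlenecks avoid the other $2N-2$ paths.

This resembles the private intersections of Ding et al. [1994]. We show that there is an absolute constant $N$ for which no chordal graph has an $N$-grid.

The $v_{ij}$ are distinct. Apply the Erdős–Szekeres theorem on monotone subsequences repeatedly, first for a bounded number of the $P_i$ and then for $53$ of the remaining $Q_j$. If $N$ is large enough, this leaves a $53$-grid in which the $v_{ij}$ appear monotonically in $j$ on each $P_i$, and monotonically in $i$ on each $Q_j$.

Consider the cell with corners $v_{ij},v_{i,j+1},v_{i+1,j},v_{i+1,j+1}$. Its sides are two subpaths of $P$-paths and two of $Q$-paths. If the $P$-sides do not touch, a clique separates them. Both $Q$-sides meet this clique, so they touch. By symmetry, we may thus assume that the $P$-sides touch in at least half of the cells.

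Some consecutive paths $P=P_i$ and $P'=P_{i+1}$ then touch in at least $26$ cells. Choose six of these cells whose indices differ by at least five. We obtain vertices $y_1,\dots,y_6$ in this order on $P=p_0,\dots,p_r$ and $y'_1,\dots,y'_6$ in this order on $P'$, reversing either path if necessary. Each $y_s$ equals or is adjacent to $y'_s$, and consecutive chosen vertices are at least four steps apart on their path.

Some $v_{ij}$ lies between $y_3$ and $y_4$, at least two steps from both. Its bottleneck $K$ for $P$ is a clique, so it avoids the subpaths $P[p_1,y_3]$ and $P[y_4,p_{r-1}]$. It also avoids $P'$.

We claim that $P'[y'_3,y'_4]$ avoids $N[p_0]$. Take a clique $C$ separating $P[p_0,y_1]$ from $P[y_2,p_r]$ in $H$. It meets $P'[y'_1,y'_2]$. As $P'$ is induced, $C$ misses $P'[y'_3,y'_4]$. That subpath touches $y_3$, so it lies in a different component of $H-C$ than $p_0$. This proves the claim. Symmetrically, the subpath avoids $N[p_r]$.

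Now $P[p_1,y_3]$, $P'[y'_3,y'_4]$ and $P[y_4,p_{r-1}]$ connect $p_1$ to $p_{r-1}$ in $H_P-K$. This contradicts the choice of $K$.

*Step 3: Random cores are disjoint.* Put $\eta=1/(8k^2)$. Take one specified path from each of two independent triples, and suppose that they share a vertex critical for both with probability at least $\eta$.

Draw $N$ independent copies of each path. By two applications of Jensen's inequality, all $N^2$ pairs share such a vertex with probability at least $\eta^{N^2}$. For each pair that does, choose the vertex and its two bottlenecks as a function of that pair alone. Any other path is independent of the pair, so it meets these bottlenecks with probability at most $60k\delta$. If $120kN^3\delta<\eta^{N^2}$, an $N$-grid therefore exists, contradicting Step 2.

For such $\delta$, the cores of two independent triples meet with probability at most $44\delta+4\eta$. If also $\delta\le1/(100k^2)$, then $k$ independent triples have pairwise disjoint cores with positive probability. □

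*Proof of Theorem 6.1.* Suppose $G$ does not have $k$ disjoint obstructions. Remove a maximal family of disjoint obstructions with at most $14$ vertices each. This takes fewer than $14k$ vertices. So we may assume that $G$ has no such obstruction, and hence that all its induced subgraphs are locally consistent.

Take $\delta\leq 1$ from Lemma 6.2, and put
$$\gamma=\delta/6,\qquad T=\lceil1/\gamma\rceil,\qquad b=14T/\gamma+f_{\rm hole}(k).$$
Assume for a contradiction that $\tau(G)>201b+f_{\rm dir}(k)$.

*Spreading the chains.* Let $|Z|\le14T/\gamma$, and compute types and seeds in $G-Z$. By Lemma 4.3 and Fact 2.5, there is a set $X_Z$ of at most $f_{\rm hole}(k)$ vertices such that $H_Z=H(G-Z)-X_Z$ is chordal. Let $\lambda$ be the minimum value of a fractional cover of the vertex sets of the plain conflicts in $H_Z$.

Multiply an optimal cover by $50$, remove the vertices of weight at least $1$, and apply Lemma 5.3. This destroys all these conflicts by removing at most $100\lambda$ vertices. Theorem 4.4 and Fact 2.5 then give
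$$\tau(G)\le b+100\lambda+f_{\rm dir}(k).$$
So $\lambda>2b$. By linear programming duality, there is a distribution $\mu_Z$ on the plain conflicts in $H_Z$ under which each vertex lies on the chain with probability at most $1/(2b)\le\gamma$. Equip each conflict with two certificates in $G-Z$.

*Spreading the certificates.* Put $Z_0=\emptyset$. Obtain $Z_{i+1}$ from $Z_i$ by adding all vertices that lie in a certificate with $\mu_{Z_i}$-probability more than $\gamma$. Each round adds at most $14/\gamma$ vertices.

Let $\mu$ be the average of $\mu_{Z_0},\dots,\mu_{Z_{T-1}}$. A vertex exceeds the threshold in at most one round. So under $\mu$ it lies in a certificate with probability at most $\gamma+1/T\le2\gamma$.

Condition $\mu$ on the chain avoiding $Z_T\cup X_{Z_T}$. This set has at most $b$ vertices, so the event has probability at least $1/2$. Each vertex now lies on the chain or in a certificate with probability at most $6\gamma=\delta$. Equal types remain equal when further vertices are deleted. Hence every chain in the support is a chain of the single chordal graph $H_{Z_T}$.

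*Packing.* Apply Lemma 5.2 within the vertex set of each chain. The chain becomes one induced path, which we list twice, or two induced paths joined by a step. Let $W$ consist of the certificates and the first two and last two vertices of the paths. Then $|W|\le22$.

Rerouting preserves the first and last literal of each path, so it turns a conflict into a conflict with the same certificates. Lemmas 6.2, 4.3(i) and 4.2 now give $k$ disjoint obstructions of $G$, a contradiction. □

## 7 CONCLUSIONS

When variables are removed, restoring a causal explanation is as approximable as restoring chordality and acyclicity separately, up to a constant factor. A graph that needs a large repair of this kind also contains many disjoint obstructions. When edges are edited instead, no ratio $n^{1-\varepsilon}$ is achievable unless P = NP.

Two quantitative problems remain. Our algorithm enumerates certificates and solves a linear program, so its running time is a polynomial of high degree. The function $f$ grows very quickly, both through $f_{\rm dir}$ and through Lemma 6.2. We do not know whether $f$ can be taken to be $O(f_{\rm dir}+f_{\rm hole})$.
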